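# Learning from Determinations by Voting: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A determination tells a learner that one attribute fixes another, as nationality might fix language. Mahadevan and Tadepalli classified seven kinds of determination by whether they permit polynomial-time PAC learning. Their main and hardest theorem concerns partial determinations, which need only hold on average. This paper proves that theorem from first principles in three one-paragraph lemmas. Instead of measuring the space of hypotheses, we count the examples that can arrive before a vote among compatriots has been decided. The resulting sample bound is smaller than the original in its leading term and does not involve the length of an individual's description. The rest of the classification follows in a few lines per case.

**Keywords:** Determinations, PAC Learning, Prior Knowledge, Exceptions, Voting.

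## 1 Introduction

A learner that knows which attributes matter should need fewer examples than one that does not. Determinations express such knowledge in logical form [Russell, 1986, Davies and Russell, 1987]. Mahadevan and Tadepalli measured their value in the Probably Approximately Correct (PAC) model of [Valiant, 1984]. We refer to their paper [Mahadevan and Tadepalli, 1994] as MT.

MT treat five total determinations and two that tolerate exceptions. The analysis culminates in their Theorem 12, the polynomial-time learnability of partial determinations. Their route to it uses:

- three theorems of [Natarajan, 1989] on dimension and identification;
- a count of the functions obeying a total determination (MT Theorem 4);
- a distance between function spaces, with two transfer theorems (MT Theorems 9 and 10);
- two arguments by contradiction that estimate this distance (MT Lemmas 2 and 3);
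- a separate analysis of an identification algorithm.

We know of no later proof. The proof given here consists of Lemmas 1, 2 and 4 below. It uses no dimension, no distance between spaces, no union bound over hypotheses, and no result about total determinations. No theorem of learning theory is imported. We also prove the other six cases of the classification, and an appendix recovers MT's numerical bounds.

Several ingredients come from earlier work. Our voting algorithm is a close relative of MT's FindMinimalExceptionsMap. The observation that each disagreeing pair lowers the overlap score by a definite amount is theirs, as are the constructions in the negative results. Counting the examples on which a learner is still uncertain is the idea behind the "knows what it knows" model [Li *et al.*, 2008]. Lemma 1 is a known principle, which we reprove: [Hanneke, 2016] gives bounds for shrinking regions, and [Zhang *et al.*, 2026, Lemma 15] is a version for error sets with other constants. Concepts with finitely many exceptions are studied in the query model by [Angluin *et al.*, 1997]. In databases, [Kivinen and Mannila, 1995] measure an approximate dependency both by violating pairs and by exceptional rows, the two quantities that Lemma 4 relates. Our contribution is the direct analysis of the vote, which makes the machinery listed above unnecessary.

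Section 2 sketches the argument, Section 3 sets up the model and the general lemmas, and Section 4 applies them to determinations. Section 5 examines one step of the original proof and the sharpness of the new bound. Section 6 concludes.

## 2 Informal Overview of the Approach

Suppose we must predict which languages a person speaks. If we have met her, we recall the answer. Otherwise we give the most common answer among the people we have met whose first nationality is the same as hers. Each person votes once, however often he has appeared, so that one frequently seen exception cannot decide the vote.

Suppose five people in her group are exceptions and the rest all speak the same languages. Once six normal members have been met, the vote is decided for good. Each exception is handled by memory after one meeting. Thus the answer is in doubt for at most eleven of the examples ever drawn from this group, however large the group is. If doubtful cases stayed probable, a long random sample would contain many of them, so they must become improbable.

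It remains to show that a partial determination leaves few exceptions. Such a determination implies that few pairs of compatriots disagree. Each nationality therefore has a member who disagrees with few others, and we take that member as its norm.

## 3 The PAC Learning Model

### 3.1 Preliminaries

Let $I\subseteq\{0,1\}^n$ be a set of individuals, $N=\{1,\dots,c\}$ a set of nationalities, and $L=\{1,\dots,l\}$ a set of languages. Relations $P\subseteq I\times N$ and $Q\subseteq I\times L$ give each individual $x$ a set $P_x$ of nationalities and a set $Q_x$ of languages. We write $I_y=\{x: y\in P_x\}$.

An *example* is a pair $(\langle x,P_x\rangle,Q_x)$, with the sets written as bit vectors. Examples are drawn independently from an arbitrary unknown distribution on $I$. A hypothesis maps $\langle x,P_x\rangle$ to a set $h(x)\subseteq L$. Its *error* is the probability that $h(x)\ne Q_x$.

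A determination is a condition on $P$ and $Q$. Its function space consists of the targets $\langle x,P_x\rangle\mapsto Q_x$ that satisfy the condition.

**Definition 1** *The space is* **polynomial-time learnable** *if some algorithm, for every target, distribution and $\epsilon,\delta\in(0,1)$, runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$ outputs a polynomial-time evaluable hypothesis of error at most $\epsilon$. It is* **not learnable** *if polynomially many examples do not suffice, even with unlimited time.*

As in MT, the learner knows the numerical parameters, and its hypothesis need not satisfy the determination.

### 3.2 Learnability Lemmas

Our sample sizes have the form

$$m(K)=\left\lceil \frac{2}{\epsilon}\left(K\ln 2+\ln\frac1\delta\right)\right\rceil .$$

**Lemma 1** *Fix a target. Suppose that each finite sequence of examples determines a set of* **open** *individuals, such that*

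*(i) a further example never adds an individual to the open set, and*

*(ii) in any sequence, at most $K$ examples are open at the moment they are drawn.*

*Then, with probability at least $1-\delta$, the open set after $m(K)$ examples has probability at most $\epsilon$.*

**Proof:** Let $q_t$ be the probability of the open set after $t$ examples, and let $k_t$ count those of the $t$ examples that were open when drawn. Put $Z_t=2^{-k_t}$ if $q_t>\epsilon$, and $Z_t=0$ otherwise. Condition on the first $t$ examples. If $q_t\le\epsilon$, then $Z_{t+1}=Z_t=0$ by (i). Otherwise the next example is open with probability $q_t$, so $Z_{t+1}$ has expectation at most $(1-q_t/2)Z_t\le(1-\epsilon/2)Z_t$. Hence, by (ii), for $m=m(K)$,

$$\Pr[q_m>\epsilon]\le 2^K\,\mathbb E Z_m\le 2^K(1-\epsilon/2)^m\le\delta\quad\bullet$$

The open set is only a device of the analysis, and the learner need not be able to compute it.

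**Definition 2** *A* **key** *is a value $\kappa(x)$ computed in polynomial time from $\langle x,P_x\rangle$. A target has* **at most $e$ exceptions** *for this key if there is a table $\sigma$ such that $Q_x=\sigma(\kappa(x))$ for all but at most $e$ individuals $x$.*

```
Function Vote (input: key κ, sample size m);
  Draw m examples and store them, discarding repetitions
  For each key value k that occurs in the store do
     T(k) := a most frequent Q_x among the stored x with κ(x) = k
  End;
  Output the hypothesis
     h(x) = the stored Q_x, if x is stored
            T(κ(x)), otherwise (the empty set if T has no such entry)
End Vote;
```

Figure 1: The voting algorithm

The algorithm in Figure 1 and its hypothesis both run in time polynomial in $m$, $n$, $c$ and $l$.

**Lemma 2** *If the key takes at most $g$ values and the target has at most $e$ exceptions, then Vote with $m(g+2e)$ examples has error at most $\epsilon$ with probability at least $1-\delta$.*

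**Proof:** Fix $\sigma$, and call $x$ *normal* if $Q_x=\sigma(\kappa(x))$. Let $e_k$ be the number of exceptions with key $k$. Declare an individual with key $k$ open if it is not stored, and either it is an exception or at most $e_k$ normal individuals with key $k$ are stored. Condition (i) holds because the store only grows. An open example is new to the store, so key $k$ contributes at most $e_k$ open exceptions and at most $e_k+1$ open normal examples. Thus (ii) holds with $K=g+2e$. If $x$ has key $k$ and is not open, then either $x$ is stored, or $x$ is normal and $\sigma(k)$ has more than $e_k$ votes while its rivals together have at most $e_k$. In both cases $h(x)=Q_x$. All errors therefore lie in the open set, and Lemma 1 applies $\bullet$

The next lemma is needed only for negative results. Its proof is the standard one for shattered sets [Blumer *et al.*, 1989].

**Lemma 3** *Suppose that, for some $P$, $Q$, nonempty $B\subseteq I$ and language $z$, a determination continues to hold however we change which members of $B$ speak $z$. Then learning with $\epsilon=\delta=1/10$ requires more than $|B|/2$ examples.*

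**Proof:** Use the uniform distribution on $B$, and decide who in $B$ speaks $z$ by independent fair coins. After at most $|B|/2$ examples, at least half of $B$ is unseen, and the coins of the unseen are independent of the hypothesis. The expected error is therefore at least $1/4$. But a successful learner has expected error at most $\epsilon+\delta=1/5$ on every target $\bullet$

## 4 Learnability Results

Throughout this section, $c$ and $l$ are bounded by polynomials in $n$.

For the determinations $\succ$, $\succ_E^p$ and $\succ_P^\alpha$ defined below, every individual is understood to have a nationality. MT's proofs use this tacitly. It cannot be dropped, since these determinations leave stateless individuals unconstrained and Lemma 3 would apply to them. In these three cases our key is the *first nationality* $\kappa(x)=\min P_x$, so that $g=c$. Individuals may hold any number of further nationalities.

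### 4.1 Results on Total Determinations

**Definition 3** *The five total determinations require the following for all $w,x\in I$.*

- $P\succ Q$: if $P_w\cap P_x\neq\emptyset$, then $Q_w=Q_x$.
- $P\succ_R Q$: $Q_x=\bigcup_{y\in P_x}R_y$, for some fixed sets $R_y\subseteq L$.
- $P\succ_\forall Q$: if $P_w=P_x$, then $Q_w=Q_x$.
- $P\succ_\subseteq Q$: if $P_w\subseteq P_x$, then $Q_w\subseteq Q_x$.
- $P\succ_\exists Q$: if $P_w\cap P_x\ne\emptyset$, then $Q_w\cap Q_x\ne\emptyset$.

**Theorem 1 (MT Theorems 4 and 7)** *The spaces defined by $\succ$ and $\succ_R$ are polynomial-time learnable.*

**Proof:** Under $\succ$ the first nationality leaves no exceptions, so Lemma 2 applies with $g=c$ and $e=0$.

For $\succ_R$ we use elimination, as MT do. Let $T(y)$ be the intersection of the sets $Q_x$ over the sampled $x\in I_y$, or $L$ if there are none. Predict $h(x)=\bigcup_{y\in P_x}T(y)$. The sets $T(y)$ only shrink and always contain $R_y$, so $h(x)$ only shrinks and always contains $Q_x$. Call $x$ open if $h(x)\ne Q_x$. Each open example deletes a language from some $T(y)$, so Lemma 1 applies with $K=cl$ $\bullet$

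**Theorem 2 (MT Theorems 5 and 8)** *The spaces defined by $\succ_\forall$ and $\succ_\subseteq$ are polynomial-time learnable if $c=O(\log n)$, and not learnable otherwise.*

MT state the negative half for $c$ at least linear in $n$.

**Proof:** Under either determination the key $P_x$ leaves no exceptions. Lemma 2 applies with $g=\min(2^c,2^n)$, which is polynomially bounded if $c=O(\log n)$.

Conversely, for $c\ge2$ there are at least $2^{c/2}$ subsets of $N$ of size $\lfloor c/2\rfloor$. (This holds for $c=2,3$, and increasing $c$ by two at least doubles the count.) So we can choose $I$ with $|I|\ge\min(2^{c/2},2^n)$ and give its members distinct sets $P_x$ of equal size. Every $Q$ then satisfies both determinations, and Lemma 3 applies with $B=I$. Its bound is not polynomially bounded unless $c=O(\log n)$ $\bullet$

**Theorem 3 (MT Theorem 6)** *For $l\ge2$, the space defined by $\succ_\exists$ is not learnable.*

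**Proof:** Let all $2^n$ individuals speak language 1. The determination then holds whoever speaks language 2. Apply Lemma 3 with $B=I$ $\bullet$

### 4.2 Results on Extended and Partial Determinations

**Extended Determinations** Here a language is guaranteed to a whole nationality once enough of its members speak it.

**Definition 4** *We say $P\succ_E^pQ$ if, whenever $p$ distinct members of some $I_y$ speak a language, all members of $I_y$ speak it.*

**Theorem 4 (MT Theorem 11)** *If $p$ is polynomially bounded, the space defined by $\succ_E^p$ is polynomial-time learnable.*

**Proof:** Let $\sigma(y)$ be the set of languages common to all of $I_y$. An exception with first nationality $y$ speaks some $z\notin\sigma(y)$, and each such $z$ has at most $p-1$ speakers in $I_y$. Lemma 2 applies with $g=c$ and $e=cl(p-1)$ $\bullet$

**Partial Determinations** Here compatriots need only agree on average. For a nationality $y$ with $s=|I_y|\ge2$, put

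$$d_y=\frac1{s(s-1)}\sum_{\substack{i,j\in I_y\\ i\ne j}}\frac{|Q_i\cap Q_j|}{|Q_j|}.$$

When $Q_j$ is empty, the ratio may be given any value in $[0,1]$.

**Definition 5** *We say $P\succ_P^\alpha Q$ if the average of $d_y$, over the nationalities with at least two members, is at least $1-\alpha/2^n$.*

Since at most $c$ nationalities enter the average, this implies

$$\sum_{y:\,|I_y|\ge2}(1-d_y)\le \frac{c\alpha}{2^n}.\tag{1}$$

**Lemma 4** *If $P\succ_P^\alpha Q$, the target has at most $2cl\alpha$ exceptions for the first nationality.*

**Proof:** Fix $y$ with $s=|I_y|\ge2$. The losses $1-|Q_i\cap Q_j|/|Q_j|$ of the ordered pairs in $I_y$ are nonnegative and sum to $s(s-1)(1-d_y)$. If $Q_i\ne Q_j$, then one of the two sets, say $Q_j$, contains a language that the other lacks, and $(i,j)$ loses at least $1/l$. So at most $ls(s-1)(1-d_y)$ unordered pairs disagree. By averaging, some $i\in I_y$ belongs to at most $2l(s-1)(1-d_y)$ of them. Set $\sigma(y)=Q_i$, and do likewise when $I_y=\{i\}$. Every exception disagrees with the chosen member of its first nationality. Since $s\le2^n$, inequality (1) bounds the number of exceptions by $2l\cdot2^n\cdot c\alpha/2^n=2cl\alpha$ $\bullet$

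The main theorem follows at once.

**Theorem 5 (MT Theorem 12)** *If $c$, $l$ and $\alpha$ are bounded by polynomials in $n$, the space defined by $\succ_P^\alpha$ is polynomial-time learnable. Specifically, Vote learns it from*

$$\left\lceil\frac2\epsilon\left((c+4cl\alpha)\ln2+\ln\frac1\delta\right)\right\rceil$$

*examples.*

**Proof:** By Lemma 4, Lemma 2 applies with $g=c$ and $e=2cl\alpha$ $\bullet$

### 4.3 A Summary of Learnability Results

Table 1 compares our sample size $m(K)$ with MT's sample size $\frac1\epsilon(D\ln2+\ln\frac1\delta)$, where $D$ is their bound on the dimension. Our formula has an extra factor of 2. The appendix shows that the same algorithms also meet MT's bounds without that factor.

| Determination | $K$ (this paper) | $D$ (MT) | Polynomial-time learnable |
|---|---|---|---|
| $\succ$ | $c$ | $cl$ | yes |
| $\succ_R$ | $cl$ | $cl$ | yes |
| $\succ_\forall$, $\succ_\subseteq$ | $\min(2^c,2^n)$ | $l\min(2^c,2^n)$ | iff $c=O(\log n)$ |
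| $\succ_\exists$ | $2^n$ (with key $x$) | $2^nl$ | no, for $l\ge2$ |
| $\succ_E^p$ | $c+2cl(p-1)$ | $cl+cl(p-1)(l+n)+\log(cl(p-1))$ | yes |
| $\succ_P^\alpha$ | $c+4cl\alpha$ | $cl+2c^2l\alpha(l+n)+\log(2c^2l\alpha)$ | yes |

Table 1: The classification, for polynomially bounded $c$, $l$, $p$ and $\alpha$

## 5 Discussion

### 5.1 Multiple Nationalities

MT Lemma 3 asserts that every partially determined function differs from some function obeying $\succ$ on at most $2c^2l\alpha$ individuals. With $P$ held fixed, as their dimension bound for $\succ$ requires, this can fail when nationalities overlap.

Take $c=l=2$ and split the $2^n$ individuals into halves. For $y=1,2$, let half $y$ have nationality $y$ and speak only language $y$. Now give one member of the first half nationality 2 as well. Then $d_1=1$ and $d_2=1-2/(2^{n-1}+1)$, so the partial determination holds with $\alpha=2$. However, the dual national forces every function obeying $\succ$ to be constant. The distance is thus at least $2^{n-1}$, which exceeds $2c^2l\alpha=32$ for $n\ge7$.

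The theorem itself is unaffected. Our proof chooses each nationality's norm separately and never needs two norms to agree.

### 5.2 Sharpness of the Bound

The term $cl\alpha$ in Theorem 5 is necessary. Suppose that $l\ge2$ and that $b=\lfloor cl\alpha\rfloor$ lies between $1$ and $2^n-2$. Give all $2^n$ individuals nationality 1, and choose a set $B$ of $b$ of them. Give all the other nationalities to the same two individuals outside $B$. Let everyone speak every language, except that an arbitrary subset of $B$ lacks language 1.

At most $b(2^n-1)$ ordered pairs in $I_1$ have a loss, and each loses $1/l$. Hence $1-d_1\le b/(l2^n)\le c\alpha/2^n$. The other $c-1$ values $d_y$ equal 1, so the partial determination holds. By Lemma 3, more than $b/2$ examples are needed at $\epsilon=\delta=1/10$. For $\alpha\ge1$ this matches Theorem 5, at that accuracy and confidence, up to a constant factor.

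## 6 Conclusions

The learnability of partial determinations comes down to two counts. Averaging shows that at most $2cl\alpha$ individuals depart from the norm of their first nationality. A vote among distinct individuals is then in doubt on at most $c+4cl\alpha$ examples, and Lemma 1 turns this into a PAC guarantee. The same lemma yields every other positive result in the classification.

## 7 Appendix

Nothing above depends on this appendix. It recovers the numerical entries of MT's summary table by the usual counting argument [Blumer *et al.*, 1987]. The *dimension* of a determination is $\log_2$ of the number of admissible $Q$, for the worst fixed choice of $I$ and $P$.

### 7.1 Upper Bounds

In the setting of Lemma 2, let $H$ be the set of functions on $I$ that differ from some table on the keys in at most $e$ places. Each is specified by a table and $\lfloor e\rfloor$ pairs (individual, value), some of which may be redundant. So

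$$\log_2|H|\le D':=gl+e(n+l).$$

Every target lies in $H$, so $D'$ bounds the dimension. The output of Vote also lies in $H$, because $T(k)$ disagrees with no more stored individuals of key $k$ than $\sigma(k)$ does. For $\succ_R$, take $H$ to be the functions $x\mapsto\bigcup_{y\in P_x}T(y)$, and take $D'=cl$. This set contains the targets and the output of the elimination algorithm.

Both algorithms output a hypothesis that agrees with the sample. A fixed function of error greater than $\epsilon$ agrees with $m$ examples with probability at most $\exp(-\epsilon m)$. A union bound over $H$ shows that any $m\ge\frac1\epsilon(D'\ln2+\ln\frac1\delta)$ suffices.

For the five total determinations, $D'$ equals the $D$ of Table 1. For $\succ_E^p$ it is $cl+cl(p-1)(n+l)$, and for $\succ_P^\alpha$ it is $cl+2cl\alpha(n+l)$. These are MT's expressions without the logarithmic terms and, in the last case, with a factor $c$ removed from the second term.

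### 7.2 Lower Bounds

If every $Q$ is admissible for some $I$ and $P$, the dimension is at least $|I|\,l$. This gives three bounds:

- For $\succ_R$ with $c\le 2^n$, one individual per nationality gives $cl$.
- For $\succ_\forall$, individuals with distinct sets $P_x$ give $l\min(2^c,2^n)$.
- For $\succ_\subseteq$ with $c\ge2$, the construction in Theorem 2 gives $l\min(2^{c/2},2^n)$.

For $\succ_\exists$, the construction in Theorem 3 leaves $l-1$ languages free for each individual, which gives $2^n(l-1)$.
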